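\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\codim}{codim}

\title{Exact Opportunistic Repair with Sub-Packetization Independent of the Number of Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Opportunistic repair lets a storage system choose the number $d$ of helper nodes after a failure has occurred. At minimum storage this freedom costs no bandwidth. However, the known exact-repair codes that are optimal for a general set of values of $d$ have sub-packetization exponential in the number $n$ of nodes. We remove the dependence on $n$ over sufficiently large finite fields. For all $k,r\ge2$ and $n\ge k+r$, a randomized construction gives a linear $(n,k)$ MDS code with sub-packetization $O(8^k\sqrt r)$ that meets the cut-set bound for every $d$ from $k$ to $k+r-1$, when $d-k+1$ codewords are repaired together. We prove a lower bound of $(4/3)^{(k-2)/2}\sqrt r$, however many codewords are repaired together, for linear schemes in which a helper's message does not depend on who the other helpers are. If each codeword must be repaired alone, the least sub-packetization in the same model is $2^{\Theta(k+r)}$, and for any set of values $d\ge 2k-2$ it is exactly the least common multiple of the numbers $d-k+1$.
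\end{abstract}

\section{Introduction}

An $(n,k)$ maximum distance separable (MDS) code stores $k\alpha$ symbols on $n$ nodes, $\alpha$ symbols on each, so that any $k$ nodes determine the data. A codeword is called a stripe, and $\alpha$ is called the sub-packetization. Dimakis {\em et al.} \cite{Dimakis} showed that if a failed node is rebuilt from equal downloads at $d$ helpers, each helper must send at least a fraction $1/(d-k+1)$ of its content. Codes that meet this cut-set bound are minimum storage regenerating (MSR) codes.

Aggarwal, Tian, Vaishampayan and Chen \cite{ATVC} studied opportunistic repair, where one code serves every $d$ in a set $D$. They were motivated by peer-to-peer storage, in which the set of available nodes keeps changing. For functional repair, they showed that the MSR points for all $d$ are achievable at once, and that this multiplies the mean time to data loss (MTTDL) by $(n-k)!$ when failures are rare. For exact repair, only the asymptotic scheme of \cite{Cadambe} was available, and they left general constructions open.

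Exact constructions have since been found. Let $r$ be the largest of the numbers $d-k+1$, $d\in D$, and let $\Delta$ be their least common multiple. Ye and Barg \cite{YB} obtained $\alpha=\Delta^n$. Liu, Li and Tang \cite{LLT} reduced the exponent to between $\lceil n/4\rceil$ and $\lceil n/2\rceil$, depending on $D$, and Zhang \cite{Zhang} obtained $\alpha\le\Delta r^n$. In all these codes, $\alpha$ grows exponentially with the number of peers, even when $k$ and $D$ stay fixed. Mahdaviani, Mohajer and Khisti \cite{MMK} avoided this growth when every $d$ is a multiple of $k-1$ and at least $2k-2$.

For a single $d$, it is known that $\alpha$ need not depend on $n$. Examples are product-matrix codes for $d\ge 2k-2$ \cite{RSK}, cascade codes with $\alpha=(d-k+1)^k$ \cite{EM}, and the multilinear codes of Duursma and Wang \cite{DW}, whose repair property was verified there for $\alpha\le3003$. A recent construction with polynomial sub-packetization is given in \cite{Wang}. In the other direction, Alrabiah and Guruswami \cite{AG} proved that linear MSR codes with $d>k$ need $\alpha\ge\exp(\Omega(k/(d-k+1)))$.

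In this paper, we construct exact-repair codes for every set $D$, over large fields, with $\alpha$ independent of $n$. A stripe is a multilinear form, and each node stores its restriction to a product of randomly chosen subspaces. When a node fails, one factor of the product is adjusted to the number of helpers. The remaining factors form an MDS code of dimension $k-1$, and this reduces the proof of repair to a covering problem.

We also allow several stripes of the same code to be repaired together. This removes the requirement that $\Delta$ divide $\alpha$, which alone forces $\alpha\ge e^{(1-o(1))r}$ for the full range $D=\{k,\ldots,k+r-1\}$. For this range, in the linear model of Section II, we show that the least sub-packetization is $2^{\Theta(k)}\sqrt r$ with joint repair and $2^{\Theta(k+r)}$ without it. The second bound improves on the $2^{\Theta(n\log r)}$ of \cite{Zhang} for large $r$ even at the shortest length $n=k+r$. The constants in the exponents of our upper and lower bounds differ.

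Section II describes the model and gives a small example. Section III states the results, and Section IV gives the construction. Section V discusses reliability and repair time and compares some parameters numerically. Section VI concludes. The longer proofs are in the appendices.

\section{Background and System Model}

\subsection{Linear Storage Codes}

Let $\F$ be a finite field, let $k\ge2$, and write $[m]=\{1,\ldots,m\}$. A linear $(n,k)$ MDS code with sub-packetization $\alpha$ is a space $\mathcal E$ of dimension $k\alpha$ with subspaces $E_1,\ldots,E_n$ of dimension $\alpha$, any $k$ of which span $\mathcal E$. A stripe is a linear functional on $\mathcal E$, and node $h$ stores its restriction to $E_h$. To send a subspace of $E_h$ means to send the values of the stripe on a basis of that subspace. A batch of $T$ stripes is a functional on $\mathcal E\otimes\F^T$, and node $h$ stores its restriction to $E_h\otimes\F^T$. We call subspaces independent if their sum is direct.

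\subsection{Motivating Example}

Let $k=3$ and $\mathcal E=\F^3\otimes\F^6$. Give node $h$ a generic plane $O_h\subset\F^3$ and a generic three-dimensional subspace $K_h\subset\F^6$, and put $E_h=O_h\otimes K_h$. This is an MDS code with $\alpha=6$, by Lemma \ref{lem:product} below. Suppose that node $f$ fails. Any two of the lines $G_h=O_h\cap O_f$ are independent.

With four helpers, helper $h$ sends $G_h\otimes K_h$, which takes three symbols. These messages lie in the $12$-dimensional space $O_f\otimes\F^6$. With five helpers, we fix a generic hyperplane $P\supset K_f$, and helper $h$ sends $G_h\otimes(K_h\cap P)$, which takes two symbols. These messages lie in the $10$-dimensional space $O_f\otimes P$. Both spaces contain $E_f$, so repair succeeds if the messages are independent.

They are independent if the spaces $K_h$, or $K_h\cap P$, are coordinate subspaces that use each coordinate twice. Independence is the nonvanishing of a determinant, so it also holds for generic choices. Thus one code is optimal for $d=3,4,5$, whatever the value of $n$.

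\subsection{Exact Opportunistic Repair}

Let $k\le d<n$ and $s=d-k+1$. A code \emph{supports $d$ with batch size $T$} if there are subspaces $B_{h,f}\subseteq E_h\otimes\F^T$ of dimension $\alpha T/s$, for all $h\ne f$, such that
\begin{equation}\label{eq:repair}
E_f\otimes\F^T\subseteq\sum_{h\in H}B_{h,f}
\qquad\text{for every $f$ and every $H\subseteq[n]\setminus\{f\}$ with $|H|=d$.}
\end{equation}
Every node is then repaired exactly, from any $d$ helpers, at the cut-set bound. The message $B_{h,f}$ may depend on $d$, but not on the set $H$. The case $T=1$ is the usual linear MSR property. We call the messages \emph{nested} if all $d\in D$ use one batch size and $B_{h,f}$ decreases under inclusion as $d$ increases.

Every MDS code supports $d=k$. We therefore let $D\subseteq\{k,\ldots,n-1\}$ contain some $d>k$, and use the notation
\[
\kappa=k-1,\quad S=\{d-\kappa: d\in D,\ d>k\},\quad s_0=\min S,\quad r=\max S,\quad \Delta=\lcm S .
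\]
Note that $n\ge k+r$. The letter $C$ denotes a sufficiently large absolute constant, and $\F$ is called \emph{large} if $|\F|\ge n^{C(k+r)}$. Symbols of $O((k+r)\log n)$ bits are enough for this.

\section{Results on Exact Opportunistic Repair}

The first theorem gives codes for every $D$ whose sub-packetization does not depend on $n$.

\begin{theorem}\label{thm:upper}
Let $J=\lceil (k-1)/s_0\rceil$. Over every large field there is a linear $(n,k)$ MDS code with
\begin{equation}\label{eq:upper}
\alpha\le C\min\{8^k,\ k^{2J+1}\}\sqrt r
\end{equation}
that supports each $d\in D$ with batch size $d-k+1$. The same code supports all $d\in D$ with batch size $\Delta$ and nested messages.
\end{theorem}

The proof is in Appendix \ref{app:upper}. Suppose, for instance, that $\epsilon>0$ is fixed and every $d\in D$ is at least $(1+\epsilon)k$. Then $J\le\lceil1/\epsilon\rceil$, so both the stripe and the batch have size polynomial in $k$ and $r$, however many values $D$ contains.

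Larger batches cannot remove the factor $\sqrt r$, nor can they remove the exponential dependence on $k$ when $s_0$ is bounded. The next theorem shows that these two costs multiply.

\begin{theorem}\label{thm:lower}
If a linear $(n,k)$ MDS code over any field supports each $d\in D$ with some batch size, then
\begin{equation}
\alpha^2\ge r\left(\frac{s_0^2}{s_0^2-s_0+1}\right)^{k-2}.
\end{equation}
\end{theorem}

The proof, in Appendix \ref{app:lower}, adapts the dimension count of \cite{AG}. Applying the bound of \cite{AG} to a batch would only bound the product $\alpha T$.

\begin{corollary}\label{cor:full}
Let $D=\{k,\ldots,k+r-1\}$ with $r\ge2$, let $n\ge k+r$, and let $\F$ be large. With unrestricted batch sizes, the least sub-packetization $\alpha^*$ of a linear MDS code that supports all $d\in D$ satisfies
\[
(4/3)^{(k-2)/2}\sqrt r\ \le\ \alpha^*\ \le\ C\,8^k\sqrt r .
\]
With batch size one, the least sub-packetization lies between $\max\{\Delta,\alpha^*\}$ and $C\,8^k\sqrt r\,\Delta$, and hence is $2^{\Theta(k+r)}$.
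\end{corollary}
\begin{proof}
The first statement is Theorems \ref{thm:upper} and \ref{thm:lower} with $s_0=2$. With batch size one, each $\alpha/s$ is an integer, so $\Delta$ divides $\alpha$. For the upper bound, regard $\Delta$ stripes of the code in Theorem \ref{thm:upper} as one stripe. Finally, $\lcm(2,\ldots,r)=2^{\Theta(r)}$ by Chebyshev's estimates.
\end{proof}

The condition $\Delta\mid\alpha$ applies equally to the functional-repair MSR codes of \cite{ATVC}, if helpers send whole symbols of a single stripe. When $d\ge2k-2$, exact repair needs no larger sub-packetization.

\begin{theorem}\label{thm:lcm}
Suppose that every $d\in D\setminus\{k\}$ is at least $2k-2$. Over every large field, the least sub-packetization of a linear $(n,k)$ MDS code that supports all $d\in D$ with batch size one is exactly $\Delta$.
\end{theorem}

The proof is in Appendix \ref{app:upper}. The codes of \cite{MMK} attain this value, over small fields, for the sets $D=\{2\kappa,3\kappa,\ldots,(\delta+1)\kappa\}$. Theorem \ref{thm:lcm} places no divisibility condition on $D$.

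\section{A Tensor Product Construction}

\subsection{Stages}

Let $m\ge t\ge1$. An \emph{$(m,t)$-stage} is a space $V$ with a subspace $K_h$ of dimension $(t/m)\dim V$ for each node $h$, which has the following property. For every set $A$ of $m$ nodes, $V$ has a basis in which every vector lies in at least $t$ of the spaces $K_h$, $h\in A$. A $(k,1)$-stage is an MDS code of dimension $k$. The trivial stage $V=K_h=\F$ is an $(m,m)$-stage for every $m$, and it serves as the empty product below.

\begin{lemma}\label{lem:product}
If $(V,K_h)$ is an $(m,t)$-stage and $(V',K'_h)$ is a $(t,u)$-stage, then $(V\otimes V',K_h\otimes K'_h)$ is an $(m,u)$-stage.
\end{lemma}
\begin{proof}
The dimension ratios multiply. Given $A$, take the corresponding basis of $V$. For each vector $v$ in it, choose $t$ nodes $h\in A$ with $v\in K_h$, and take the basis of $V'$ that corresponds to these $t$ nodes. The products $v\otimes v'$ obtained in this way form a basis of $V\otimes V'$. Each lies in $K_h\otimes K'_h$ for at least $u$ nodes of $A$.
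\end{proof}

We use two kinds of stage. The first is taken from the codes of Duursma and Wang \cite{DW}.

\emph{Exterior $(m,t)$-stage.} Choose vectors $w_h\in\F^m$, any $m$ of which are independent. Put $V=\bigwedge^t\F^m$ and $K_h=w_h\wedge\bigwedge^{t-1}\F^m$, so that $\dim K_h=\binom{m-1}{t-1}$. The basis for $A$ consists of the wedge products of $t$ of the vectors $w_h$, $h\in A$.

\emph{Kernel $(j+1,j)$-stage of width $c$.} Put $V=\F^{(j+1)c}$, and choose linear maps $R_h:V\to\F^c$, any $j+1$ of which are jointly injective. Put $K_h=\ker R_h$, so that $\dim K_h=jc$. The basis for $A$ is dual to the rows of the maps $R_h$, $h\in A$.

For either kind of $(m,t)$-stage with $t\ge2$, the space $K_f$ with the subspaces $K_h\cap K_f$ is an $(m-1,t-1)$-stage on the nodes $h\ne f$. Indeed, the intersections have dimension $\binom{m-2}{t-2}$ and $(j-1)c$, respectively. As the basis for a set $A$ of $m-1$ nodes, we take those vectors of the basis for $A\cup\{f\}$ that lie in $K_f$. We call this stage the \emph{contraction} at $f$.

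\subsection{The Code}

For $s\in S$ put $j(s)=\lceil\kappa/s\rceil$, and let $\mathcal J=\{j(s):s\in S\}\subseteq[\kappa]$. For each $j\in\mathcal J$, take a kernel $(j+1,j)$-stage of some width $c_j$. For each maximal run $\{t,\ldots,m-1\}$ of consecutive integers in $[\kappa]\setminus\mathcal J$, take an exterior $(m,t)$-stage. In decreasing order, these stages form a chain from $k$ down to $1$. By Lemma \ref{lem:product}, their tensor product is an $(n,k)$ MDS code. If the runs have lengths $\ell_1,\ell_2,\ldots$, then
\begin{equation}\label{eq:alpha}
\alpha=\frac{\kappa!}{\prod_i\ell_i!}\ \prod_{j\in\mathcal J}c_j .
\end{equation}

\subsection{The Repair Scheme}\label{sec:scheme}

Fix a failed node $f$ and $s\in S$. Put $d=\kappa+s$, $j=j(s)$ and $c=c_j$, and let $T$ satisfy $s\mid\kappa cT$. Write
\[
\mathcal E=O\otimes V\otimes L,\qquad E_h=O_h\otimes K_h\otimes L_h ,
\]
where $(V,K_h)$ is the kernel stage with index $j$. Here $(O,O_h)$ is the product of the stages before it, and $(L,L_h)$ is the product of the stages after it. Intersections of tensor products of subspaces are computed factor by factor. So $(O_f,O_h\cap O_f)$ is a product of contractions, and it is a $(\kappa,j)$-stage. Since $(L,L_h)$ is a $(j,1)$-stage, the spaces
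\[
G=O_f\otimes L,\qquad G_h=(O_h\cap O_f)\otimes L_h\quad(h\ne f)
\]
form a $(\kappa,1)$-stage. In other words, \emph{any $\kappa$ of the spaces $G_h$ are independent and span $G$}. Their common dimension is $\gamma=(j/\kappa)\dim O_h\dim L_h=\alpha/(\kappa c)$.

Let $U=V\otimes\F^T$ and $\bar R_h=R_h\otimes I_T:U\to\F^{cT}$. The integer $b=(j-\kappa/s)cT$ satisfies $0\le b<cT$. Choose a $b\times cT$ matrix $Q$ of rank $b$, and define
\begin{equation}\label{eq:messages}
P=\ker(Q\bar R_f),\qquad Y_h=P\cap\ker\bar R_h,\qquad B_{h,f}=G_h\otimes Y_h .
\end{equation}
After reordering the factors, $B_{h,f}\subseteq E_h\otimes\F^T$. The map $(R_f,R_h)$ is surjective, so $\dim P=dcT/s$ and $\dim Y_h=\kappa cT/s$. Hence $\dim B_{h,f}=\alpha T/s$, as required.

All the messages lie in $G\otimes P$. This space has dimension $d\alpha T/s$, and it contains $E_f\otimes\F^T=(O_f\otimes L_f)\otimes\ker\bar R_f$. Therefore \eqref{eq:repair} holds whenever the $d$ messages are independent. The next theorem gives three choices of width for which this can be arranged.

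\begin{theorem}\label{thm:code}
Suppose that each $s\in S$ satisfies one of the following, where $j=j(s)$ and $c=c_j$:
\begin{enumerate}
\item[(a)] $s$ divides $\kappa c$;
\item[(b)] $s\le c$;
\item[(c)] $j=1$, $c=g(g+1)$ for an integer $g\ge8\kappa$, and $c\le s\le c^2/(2\kappa)$.
\end{enumerate}
Let $\alpha$ be given by \eqref{eq:alpha}, and let $|\F|>11n^{k+r+2}\alpha\Delta$. Then the stages can be chosen so that, for each $s\in S$, the code supports $d=\kappa+s$ with batch size $s$, and also with batch size one if (a) holds. The same code supports all $d\in D$ with batch size $\Delta$ and nested messages.
\end{theorem}
\begin{proof}
See Appendix \ref{app:code}.
\end{proof}

\section{Reliability, Repair Time and Examples}

\subsection{Mean Time to Data Loss}

The Markov models of \cite{ATVC} use only the MDS property and the download fraction $1/(d-k+1)$. Their MTTDL formulas therefore hold for exact repair with the code of Theorem \ref{thm:upper} and $D=\{k,\ldots,n-1\}$, whenever the number $N$ of stored stripes is a multiple of $\Delta$. For other values of $N$, the last batch can be filled with zero stripes. Each helper then sends $\alpha\lceil N/s\rceil$ symbols, which exceeds the cut-set bound by fewer than $\alpha$ symbols.

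\subsection{Repair without Probing}

In the mesh network of \cite{ATVC}, the new node first measures the rates $\nu_1\ge\nu_2\ge\cdots$ of its incoming links. It then chooses $d$ to maximize $(d-k+1)\nu_d$. Nested messages make the measurement unnecessary, provided that the links have constant rates and share no bottleneck. Each surviving node sends its smallest message, then extends it to the next one, and so on. The new node stops as soon as, for some $d\in D$, it has the messages for $d$ from $d$ nodes. For a batch of $\Delta$ stripes this happens at time
\[
\frac{\alpha\Delta}{\max_{d\in D}\,(d-k+1)\nu_d},
\]
which is the time achieved with probing. The cost is that some transmitted symbols go unused.

\subsection{Numerical Examples}

Table \ref{tab:compare} compares sub-packetizations at batch size one. The entry for $k=3$ comes from Theorem \ref{thm:lcm}. The others come from \eqref{eq:alpha} and Theorem \ref{thm:code}(a), with $(c_1,c_2)=(1,2)$ for $k=4$ and $(c_3,c_5)=(4,2)$ for $k=10$. The table counts symbols, and our symbols are longer. The codes of \cite{LLT,Zhang} are explicit over small fields, and those of \cite{LLT} also minimize disk access.

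\begin{table}[h]
\centering
\caption{Sub-packetization for exact opportunistic repair with batch size one}\label{tab:compare}
\begin{tabular}{ccc|ccc}
$k$ & $D$ & $n$ & \cite{LLT} & \cite{Zhang} & This paper\\ \hline
$3$ & $\{3,\ldots,9\}$ & $10$ & $1.3\times10^{13}$ & $1.7\times10^{10}$ & $420$\\
$4$ & $\{4,5,6\}$ & $7$ & $1296$ & $4374$ & $12$\\
$4$ & $\{4,5,6\}$ & $20$ & $6.0\times10^{7}$ & $7.0\times10^{9}$ & $12$\\
$10$ & $\{10,\ldots,13\}$ & $14$ & $3.6\times10^{7}$ & $1.6\times10^{9}$ & $60480$\\
$10$ & $\{10,\ldots,13\}$ & $30$ & $1.5\times10^{16}$ & $6.9\times10^{18}$ & $60480$
\end{tabular}
\end{table}

\section{Conclusions}

Over large fields, opportunistic repair at minimum storage can be made exact with a sub-packetization that does not depend on the number of nodes. For the full range of helper counts, and in the linear model of Section II, the least sub-packetization is $2^{\Theta(k)}\sqrt r$ when stripes may be repaired together and $2^{\Theta(k+r)}$ when they may not.

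The base of the exponential in $k$ remains open: with batches, our bounds are $2/\sqrt3$ and $8$. Explicit versions over fields of size $O(n)$ are also open. We have not addressed disk access or nonlinear codes, and Theorem \ref{thm:lower} does not cover messages that depend on the whole helper set.

\appendices

\section{Proof of Theorem \ref{thm:code}}\label{app:code}

We express the independence of the messages as a determinant, show that it is a nonzero polynomial in each of the three cases, and then choose all parameters at random.

\subsection{A Determinant for Independence}

Use the notation of Section \ref{sec:scheme}, and fix a helper set $H$. Fix all stages except the kernel stage with index $j$. This fixes $G$ and the spaces $G_h$. Let $\mathcal R$ be the kernel of the sum map $\bigoplus_{h\in H}G_h\to G$, with coordinate projections $\rho_h:\mathcal R\to G_h$. Its dimension is $(d-\kappa)\gamma=s\gamma$. Consider
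\[
\Psi=\big((\rho_h\otimes\bar R_h)_{h\in H},\ I\otimes Q\bar R_f\big):\quad
\mathcal R\otimes U\longrightarrow\bigoplus_{h\in H}(G_h\otimes\F^{cT})\ \oplus\ (\mathcal R\otimes\F^b).
\]
This map is square, since $d\gamma cT+s\gamma b=s\gamma(j+1)cT$. Its kernel consists of the tuples $(\xi_h)_{h\in H}$ with $\xi_h\in G_h\otimes Y_h$ and $\sum_h\xi_h=0$. This description holds for arbitrary matrices $R_h$, $R_f$ and $Q$, with $Y_h$ defined by \eqref{eq:messages}. Thus the messages are independent if and only if $\det\Psi\ne0$.

The order of $\Psi$ is $s(j+1)\alpha T/\kappa\le2s\alpha T$. So $\det\Psi$ is a polynomial of degree at most $4s\alpha T$ in the entries of these matrices. To show that it is nonzero, we may substitute matrices that are not in general position. We use the following criterion.

\begin{lemma}\label{lem:cover}
Let $X_h$, $h\in H$, be subspaces of a common space, each spanned by a subset of one fixed basis. If each basis vector is used by at most $\kappa$ of them, then the spaces $G_h\otimes X_h$ are independent.
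\end{lemma}
\begin{proof}
Expand a relation in the fixed basis. The coefficient of each basis vector is a relation among at most $\kappa$ of the spaces $G_h$, so all its terms vanish.
\end{proof}

It suffices to treat $T=1$ in case (a), and $T=s$ in cases (b) and (c). Multiples of these batch sizes follow by taking $Q$ block diagonal.

\subsection{Case (a)}

Let $R_f$ read the last $c$ coordinates of $V$, and let $Q$ select the last $b$ of them. Then $P$ is spanned by the first $p=dc/s$ coordinate vectors, which we index by $\mathbb Z_p$. Number the helpers $0,\ldots,d-1$, and let $R_h$ read coordinates $hc,\ldots,hc+c-1$ modulo $p$. Since $c\le p$ and $dc=sp$, each coordinate of $P$ is read by exactly $s$ helpers. The space $Y_h$ is spanned by the coordinates of $P$ that $h$ does not read. Each is therefore used by $d-s=\kappa$ helpers, and Lemma \ref{lem:cover} applies.

\subsection{Case (b)}

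Put $u=\kappa-(j-1)s$. Then $1\le u\le s$, $d=js+u$ and $b=(s-u)c$. Write $V=\bigoplus_{a\in\mathbb Z_c}V_a$ with $V_a=\F^{j+1}$. For every $h\in H\cup\{f\}$, restrict row $a$ of $R_h$ to be a linear form on $V_a$. We group the summands of $U$ cyclically across the stripes, as Zhang \cite{Zhang} does for diagonal codes:
\[
U=\bigoplus_{x\in\mathbb Z_c}U_x,\qquad U_x=\bigoplus_{\tau=0}^{s-1}V_{x+\tau}\otimes e_\tau .
\]
Every $\bar R_h$ maps $U_x$ into the span of the $s$ vectors $e_{x+\tau}\otimes e_\tau$. On each of these $c$ copies of $\F^s$, let $Q$ act as a parity-check matrix of an $[s,u]$ Reed--Solomon code $Z$. Then $\Psi$ splits into $c$ square blocks, one for each $x$. A product of nonzero polynomials is nonzero, so we may treat each block separately.

Fix $x$. The indices $x+\tau$ are distinct because $s\le c$, so the forms that occur in this block can be chosen independently. Denote the coordinates of $U_x$ by $v_{\tau,i}$, with $\tau\in\mathbb Z_s$ and $0\le i\le j$. Choose a set $H_0$ of $s$ helpers and identify it with $\mathbb Z_s$. For each $\tau$, partition $H$ into
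\[
H_{\tau,0}=\{\tau,\ldots,\tau+u-1\}\subseteq H_0
\]
and $j$ further sets $H_{\tau,1},\ldots,H_{\tau,j}$ of size $s$. On summand $\tau$, let $f$ read $v_{\tau,0}$, and let each $h\in H_{\tau,i}$ read $v_{\tau,i}$.

Now $P\cap U_x=Z\oplus\F^{js}$, where $Z$ occupies the coordinates $v_{\tau,0}$. A helper in $H_0$ reads $u$ of these coordinates, and no nonzero word of $Z$ vanishes on $u$ coordinates. The other $\kappa$ helpers read none of them. Hence $Y_h\cap U_x$ is spanned by the coordinates with $i\ge1$ that $h$ does not read, together with $Z$ if $h\notin H_0$. Each coordinate with $i\ge1$ is read by exactly $s$ helpers. So each such coordinate, and each vector of a fixed basis of $Z$, is used by exactly $\kappa$ helpers. By Lemma \ref{lem:cover}, the block is invertible.

\subsection{Case (c)}

We say that a map between Cartesian products \emph{has $N$ pieces} if its domain can be partitioned into $N$ product sets, on each of which it has the form $(x,y)\mapsto(\phi(x),\psi(y))$. The next lemma is modeled on the tiling of a rectangle by few squares \cite{Kenyon}, which allows the rectangle to be rearranged into its transpose.

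\begin{lemma}\label{lem:pieces}
If $c=g(g+1)$ and $s\ge c$, there is a bijection $\pi_0:[s]\times[c]\to[c]\times[s]$ with at most $s/c+4g+1$ pieces.
\end{lemma}
\begin{proof}
First let $e\mid c$, $p'=c/e$ and $p\ge1$. The sets $[p]\times[c]$ and $[p']\times[pe]$ have the same size. Match them in lexicographic order, and write $(i,\omega)\leftrightarrow(i',\tau)$. Identify $[pe]$ with $[p]\times[e]$, and $[c]$ with $[p']\times[e]$. Then
\[
((i,y),\omega)\mapsto((i',y),\tau)
\]
is a bijection $[pe]\times[c]\to[c]\times[pe]$. Each pair $(i,i')$ that occurs gives one piece. Both indices are nondecreasing along the matching, so there are at most $p+p'$ pieces.

By the Chinese remainder theorem, there are $0\le p_2\le g$ and $0\le p_3\le g-1$ with $p_2g+p_3(g+1)\equiv s\pmod c$. The left side is less than $2c$, and $s\ge c$. Hence $s=p_1c+p_2g+p_3(g+1)$ for an integer $0\le p_1\le s/c$. Split $[s]$ accordingly, and apply the bijection above to the nonempty parts with $e=c$, $g$ and $g+1$, respectively. The number of pieces is at most
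\[
(p_1+1)+(p_2+g+1)+(p_3+g)\le s/c+4g+1 .\qedhere
\]
\end{proof}

Let $\Omega=[c]\times\{0,\ldots,\kappa-1\}$, and define $\pi:[s]\times\Omega\to[c]\times[s]$ by $\pi(h,(y,t))=\pi_0(h+t,y)$, with addition modulo $s$. Since $\kappa\le s$, every point has exactly $\kappa$ preimages, and their first coordinates are distinct. The number $N$ of pieces of $\pi$ satisfies
\[
N\le\kappa(s/c+4g+1)\le c/2+g(4g+1)/8\le c .
\]
Let the pieces be $H_i\times\Omega_i$, with maps $(\phi_i,\psi_i)$, for $i\in[N]$. Define vectors in $\F^c\otimes\F^s$ and $c\times c$ matrices by
\[
z_\omega=\sum_{i:\,\omega\in\Omega_i}e_i\otimes e_{\psi_i(\omega)},\qquad
A_he_i=\begin{cases}e_{\phi_i(h)}&\text{if $i\le N$ and $h\in H_i$,}\\ 0&\text{otherwise.}\end{cases}
\]
Write $\bar A_h=A_h\otimes I_s$. Exactly one piece contains $(h,\omega)$, so $\bar A_hz_\omega$ is the coordinate vector with index $\pi(h,\omega)$. For fixed $h$, these vectors are distinct. Hence the $z_\omega$ span a space $Z$ of dimension $\kappa c$, on which each $\bar A_h$ is injective. The images $\bar A_hZ$, $h\in[s]$, are coordinate subspaces that use each coordinate $\kappa$ times.

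Here $j=1$ and $b=(s-\kappa)c$, so we can choose $Q$ with kernel $Z$. Identify $s$ of the helpers with $[s]$, and put $A_h=0$ for the other $\kappa$. On $V=\F^c\oplus\F^c$, set $R_f(x,z)=z$ and $R_h(x,z)=x-A_hz$. Then
\[
Y_h=\{(\bar A_hz,z):z\in Z\}.
\]
Suppose that $\sum_h\xi_h=0$ with $\xi_h\in G_h\otimes Y_h$, and project onto the first summand of $V$. Lemma \ref{lem:cover} and the injectivity of $\bar A_h$ on $Z$ give $\xi_h=0$ for $h\in[s]$. The remaining $\kappa$ terms vanish because their spaces $G_h$ are independent. So $\det\Psi\ne0$.

\subsection{Choice of the Parameters}

Choose all entries of all vectors $w_h$ and maps $R_h$ independently and uniformly from $\F$. For each $s$, choose a uniform matrix $Q$ for batch size one if (a) holds, and for batch size $s$ otherwise. For batch size $\Delta$, choose one uniform square matrix of order $c_j\Delta$ for each $j\in\mathcal J$. For each $s$ with $j(s)=j$, let $Q$ consist of the first $b$ rows of this matrix.

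A nonzero polynomial of degree $e$ vanishes at a uniform point with probability at most $e/|\F|$, by the Schwartz--Zippel lemma. We apply this to three families of determinants.
\begin{itemize}
\item General position in the stages requires at most $kn^k$ determinants of degree at most $k\alpha$ to be nonzero.
\item Full rank of the matrices $Q$ requires at most $2r$ determinants of degree at most $\alpha\Delta$ to be nonzero.
\item There are at most $2rn^{k+r}$ determinants $\det\Psi$, each of degree at most $4r\alpha\Delta$. Each is a nonzero polynomial once the other stages are fixed in general position.
\end{itemize}
The probability that any condition fails is at most $11n^{k+r+2}\alpha\Delta/|\F|<1$. So some choice satisfies them all. Support with batch size one implies support with batch size $s$.

It remains to check that the messages for batch size $\Delta$ are nested. Let $s<s'$. If $j(s)=j(s')$, the matrix $Q$ for $s'$ contains the rows of that for $s$, so $Y_h$ shrinks. If $j(s')<j(s)$, then in the notation for $s$, the message for $s'$ lies in
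\[
(O_h\cap O_f)\otimes(K_h\cap K_f)\otimes L_h\otimes\F^\Delta ,
\]
which is contained in $G_h\otimes Y_h$. The message for $d=k$ is the whole of $E_h\otimes\F^\Delta$. This completes the proof.

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:lcm}}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $j\in\mathcal J$ with $j\ge2$, let $c_j=\max\{s\in S:j(s)=j\}$, which is less than $\kappa$. If $1\in\mathcal J$, let
\[
c_1=g(g+1),\qquad g=\max\{8\kappa,\lceil(2\kappa r)^{1/4}\rceil\}.
\]
Then $c_1=O(\kappa^2\sqrt r)$ and $c_1^2\ge2\kappa r$. Every $s\in S$ satisfies (b) or (c) of Theorem \ref{thm:code}. By \eqref{eq:alpha}, it remains to bound
\[
\mu=\frac{\kappa!}{\prod_i\ell_i!}\prod_{j\in\mathcal J,\ j\ge2}c_j .
\]
Since $\mathcal J\subseteq[J]$, the integers $J+1,\ldots,\kappa$ lie in one run. Hence $\mu\le\kappa^J\kappa^{J-1}$, which gives $\alpha=O(k^{2J+1}\sqrt r)$.

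For the other bound, partition $\{2,\ldots,\kappa\}$ into the intervals
\[
I_a=\{i:\ \kappa/(a+1)\le i-1<\kappa/a\},\qquad a=1,2,\ldots,
\]
and let $n_a=|I_a|$. Suppose that $j\in\mathcal J\cap I_a$. Then $a$ is the largest integer with $j-1<\kappa/a$, so $c_j\le a$. Also $\kappa/a\le\kappa/c_j\le j$, so $j$ is the largest element of $I_a$. Thus each $I_a$, with its largest element removed, lies in one run. It follows that
\[
\mu\le\kappa\cdot\frac{(\kappa-1)!}{\prod_an_a!}\prod_{a:\,n_a>0}(a\,n_a).
\]
We have $an_a\le\kappa$. At most $2\sqrt\kappa$ of the intervals are nonempty, because those with $a>\sqrt\kappa$ contain only integers with $1\le i-1<\sqrt\kappa$.

The numbers $1/(a(a+1))$ sum to one, so the multinomial coefficient is at most $\prod_a(a(a+1))^{n_a}$. Let $\varphi(x)=\ln(a(a+1))$ for $1/(a+1)\le x<1/a$. This function is nonincreasing, and therefore
\[
\sum_an_a\ln(a(a+1))=\sum_{i=1}^{\kappa-1}\varphi(i/\kappa)\le\kappa\eta,\qquad
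\eta=\int_0^1\varphi(x)\,dx=\sum_{a\ge2}\frac{2\ln a}{a^2-1}.
\]
The terms with $a\le10$ sum to less than $1.407$. The remaining terms sum to at most $\frac{121}{120}\int_{10}^\infty2x^{-2}\ln x\,dx<0.667$. So $\eta<2.074<\ln8$, and
\[
\alpha=O\big(\kappa^{3+2\sqrt\kappa}e^{\eta\kappa}\sqrt r\big)=O(8^k\sqrt r).
\]
This proves \eqref{eq:upper}. Since $\Delta\le n^r$, the field size required by Theorem \ref{thm:code} is $n^{O(k+r)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lcm}]
With batch size one, $\Delta$ divides $\alpha$. For the construction, note that the hypothesis means $s_0\ge\kappa$. Put $k'=s_0+1$ and $n'=n+k'-k\le2n$, and apply Theorem \ref{thm:code} to $(n',k')$ with the same set $S$. Here $\mathcal J=\{1\}$, and \eqref{eq:alpha} gives $\alpha=s_0c_1$. The choice $c_1=\Delta/s_0$ gives $\alpha=\Delta$ and satisfies (a) for every $s$. The required field size is $n^{O(r)}$.

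Now shorten the code, as in \cite{RSK}, by taking the quotient of $\mathcal E$ by the sum of $k'-k$ of the spaces $E_h$. The images of the other $n$ spaces form an $(n,k)$ MDS code with the same $\alpha$. Given $\kappa+s$ helpers, add the $k'-k$ removed nodes to obtain a helper set for the original code. The messages of the removed nodes vanish in the quotient, so \eqref{eq:repair} holds for the shortened code.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Write $\mathcal E=E_1\oplus\cdots\oplus E_k$. By the MDS property, each $E_u$ with $u>k$ projects isomorphically onto each $E_i$ with $i\le k$. Use the projections of $E_{k+1}$ to identify all the $E_i$ with $X=\F^\alpha$. Then
\[
E_u=\{(M_{u,1}x,\ldots,M_{u,k}x):x\in X\},
\]
where the matrices $M_{u,i}$ are invertible, $M_{k+1,i}=I$ and $M_{u,k}=I$. An $\alpha\times\alpha$ matrix acts faithfully on $X\otimes\F^T$ through the first factor. We begin with the standard interference alignment conditions (see, e.g., \cite{TWB,AG}).

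\begin{lemma}\label{lem:align}
Let $f\le k-1$, and suppose that the code supports $\kappa+s$ with batch size $T$. Then there is a subspace $Y\subseteq X\otimes\F^T$ such that $M_{u,i}Y=Y$ for all $u>k$ and $i\ne f$, and
\begin{equation}\label{eq:direct}
\bigoplus_{u\in\Pi}M_{u,f}Y=X\otimes\F^T
\end{equation}
for every set $\Pi\subseteq\{k+1,\ldots,n\}$ of size $s$.
\end{lemma}
\begin{proof}
Let $\beta=\alpha T/s$. The message of a node $u>k$ has the form $\{(M_{u,i}x)_i:x\in Y_u\}$ with $\dim Y_u=\beta$. Take the helper set $([k]\setminus\{f\})\cup\Pi$. The sum of its messages has dimension at most $(\kappa+s)\beta$, and it contains
\[
(E_f\otimes\F^T)\oplus\bigoplus_{i\in[k]\setminus\{f\}}B_{i,f},
\]
which has exactly that dimension. So the two spaces are equal. Projecting onto a coordinate $i\ne f$ gives $M_{u,i}Y_u=B_{i,f}$ for $u\in\Pi$. The messages do not depend on $\Pi$, so this holds for all $u>k$. Taking $i=k$ shows that all $Y_u$ equal one space $Y$. Taking $u=k+1$ shows that $B_{i,f}=Y$. Finally, projecting onto coordinate $f$ and counting dimensions gives \eqref{eq:direct}.
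\end{proof}

Let $\mathcal A_f$ be the algebra of $\alpha\times\alpha$ matrices generated by all $M_{u,i}$ with $u>k$ and $i\le f$. It contains $I$ and the inverses of its generators. It does not depend on $s$ or $T$, so different steps of the argument can use different numbers of helpers.

First apply Lemma \ref{lem:align} with $f=1$ and $s=r$. For a nonzero $y\in Y$, the $r$ vectors $M_{u,1}y$, $u\in\Pi$, are independent by \eqref{eq:direct}. Hence the matrices $M_{u,1}$, $u\in\Pi$, are independent, and
\begin{equation}\label{eq:start}
\dim\mathcal A_1\ge r .
\end{equation}

Next let $2\le f\le k-1$. Apply the lemma with $s=s_0$, and fix $\Pi$. Define
\[
\mathcal N=\{a\in\mathcal A_f:aY=0\},\qquad \mathcal B=\{a\in\mathcal A_f:aY\subseteq Y\}.
\]
Then $\mathcal N\subseteq\mathcal B$ and $\mathcal A_{f-1}\subseteq\mathcal B$. All codimensions below are taken in $\mathcal A_f$.

The elements of $\mathcal A_f$ that annihilate $M_{u,f}Y$ form the space $\mathcal NM_{u,f}^{-1}$. By \eqref{eq:direct}, these $s$ spaces have zero intersection. Thus $\codim\mathcal N\ge(\dim\mathcal A_f)/s$.

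The elements that map $Y$ into $M_{u,f}Y$ form the space $M_{u,f}\mathcal B$, which contains $\mathcal N$. By \eqref{eq:direct}, these $s$ spaces are independent modulo $\mathcal N$. Thus $\dim(\mathcal B/\mathcal N)\le(\codim\mathcal N)/s$.

Together, these inequalities give
\[
\codim\mathcal A_{f-1}\ \ge\ \codim\mathcal B\ \ge\ \Big(1-\frac1s\Big)\codim\mathcal N\ \ge\ \frac{s-1}{s^2}\dim\mathcal A_f .
\]
So $\dim\mathcal A_f\ge\frac{s_0^2}{s_0^2-s_0+1}\dim\mathcal A_{f-1}$ for $f=2,\ldots,k-1$. The theorem follows from \eqref{eq:start} and $\dim\mathcal A_{k-1}\le\alpha^2$.

\end{document}
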